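# The coherent potential approximation for randomly rotated orbitals down to stretched-exponential scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neu and Speicher showed that an $n$-orbital lattice model, with an independently Haar-rotated copy of a fixed matrix at each site, is solved by the coherent potential approximation (CPA) when $n\to\infty$ at fixed broadening $\eta$. We prove that their solution is accurate at finite $n$, on the infinite lattice, for $\eta$ as small as $\exp(-n^c)$ in dimensions $d\ge2$, and $n^{-c}$ in $d=1$. We assume real symmetric hopping of finite range, a bounded on-site matrix with variance bounded below, and an energy at which the CPA density of states is bounded below. The disorder need not be weak, and its spectrum may be discrete. For $d\ge2$ the error is $n^{-2}$ for the averaged one-particle Green's function and $n^{-1/2}$ for the conductivity, up to powers of $\log(n/\eta)$.

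---

The CPA replaces a random potential by a complex constant, chosen so that a single impurity does not scatter on average [1,2]. It is used at disorder strengths far beyond perturbation theory, where its error is hard to control. Wegner [3] found a model in which a special case of it becomes exact: each site carries $n$ orbitals and a Gaussian random matrix, and $n\to\infty$ (see also [4]). Neu and Speicher [5,6] replaced the Gaussian matrix by a randomly rotated matrix with arbitrary spectrum. Using freeness, they obtained the general CPA for the Green's functions and the conductivity.

In that result $n\to\infty$ comes first, and only then does $\eta=\operatorname{Im}z$ tend to zero. It therefore says nothing about a system with finitely many orbitals at times $1/\eta$ that grow with $n$.

Later work on randomly rotated matrices includes quantitative freeness for a fixed polynomial [7] and the local law for a sum of two matrices down to $\eta\gg1/n$ [8]. On lattices, local laws and quantum diffusion are known for Gaussian band and block matrices [9–12]; see also [13]. These results reach scales polynomial in the block size. For the scalar Anderson model at weak uniform disorder in $d\ge3$, a recent preprint [14] obtains absolutely continuous spectrum, and [15] proposes a proof of diffusion based on it. We know of no result on the conductivity of the model of [5] at an $n$-dependent broadening.

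Here we prove the formulas of [5] with explicit errors, for stretched-exponentially small $\eta$ when $d\ge2$. We start from the CPA medium, in which every site absorbs, and insert the true potentials one at a time in random order. The sites that still absorb form a classical network, much like voltage probes [16], and the energy of this network is almost conserved.

Trading damping for randomness in random order, while following such a network through Schur complements, is a mechanism of [14]. We use no result of that paper. In the present model each insertion is a perturbation of order one and the network is not symmetric. The main work is to show that an insertion nevertheless changes the energy only by a small multiple of the energy at that site.

***The model and its CPA solution.*** On $\ell^2(\mathbb Z^d)\otimes\mathbb C^n$ let $H=H_0+H_1$, with $n\times n$ blocks
$$
(H_0)_{rs}=v_{r-s}\mathbf 1,\qquad (H_1)_{rs}=\delta_{rs}f_r,\qquad f_r=u_rfu_r^* .
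$$
The $u_r$ are independent Haar unitaries and $f$ is a deterministic Hermitian matrix. The hopping $v_r=v_{-r}$ is real, and its support is finite and generates $\mathbb Z^d$. Put $v(q)=\sum_rv_re^{iq\cdot r}$, and let $\int_q$ be the average over $[-\pi,\pi]^d$. We write $\operatorname{tr}$ for the normalized trace on $\mathbb C^n$, $\|Y\|_p=(\operatorname{tr}|Y|^p)^{1/p}$, and $\|Y\|=\|Y\|_\infty$.

Let $g_0(w)=\int_q(w-v(q))^{-1}$ and $g_1(w)=\operatorname{tr}(w-f)^{-1}$. By the subordination theorem [17], there are unique analytic functions $\zeta,\omega$ of $z=E+i\eta$, $\eta>0$, with imaginary parts at least $\eta$, such that
$$
g:=g_0(\zeta)=g_1(\omega)=\frac1{\zeta+\omega-z}. \tag{1}
$$
This is the CPA equation. Its self-energy $\Sigma=z-\zeta$ is the quantity $R_1(G(z))$ of [5]. Put
$$
\lambda=-\operatorname{Im}g,\qquad \Gamma=-\operatorname{Im}\Sigma,\qquad \beta=\operatorname{Im}\omega .
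$$

The CPA one-particle Green's function is the scalar kernel $M=(\zeta-H_0)^{-1}$. With $P_r=|M_{r0}|^2$, the CPA two-particle function $\Theta_r$ and conductivity are [5,6]
$$
\hat\Theta(q)=\frac{\lambda\hat P(q)}{\lambda-\Gamma\hat P(q)},\qquad
\sigma_{\rm CPA}(z)=(\operatorname{Im}\zeta)^2\int_q\frac{|\nabla v(q)|^2}{|\zeta-v(q)|^4}. \tag{2}
$$
Since $\hat P(0)=\lambda/(\Gamma+\eta)$, we have $\hat\Theta(0)=\lambda/\eta$. Differentiating twice at $q=0$ gives $\sigma_{\rm CPA}=\eta^2\sum_r|r|^2\Theta_r$.

The corresponding quantities at finite $n$ are
$$
G=(z-H)^{-1},\qquad N_{rs}=\|G_{rs}\|_2^2,\qquad
\hat N(q)=\sum_re^{iq\cdot r}\,\mathbb EN_{0r},\qquad
\sigma_n(z)=\eta^2\sum_r|r|^2\,\mathbb EN_{0r}.
$$
With the velocities $j_k=i[H,x_k]$, one has $\sigma_n=\sum_k\mathbb E\operatorname{tr}(j_k\operatorname{Im}G\,j_k\operatorname{Im}G)_{00}$. So $\sigma_n$ is the Kubo–Greenwood conductivity at broadening $\eta$, with the constant prefactor omitted.

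**Theorem.** *Fix $d$, $v$ and $\kappa>0$. There are $c_0,C>0$ such that the following holds for $n\ge C$. Assume*
$$
\|f\|\le\kappa^{-1},\qquad \operatorname{tr}f^2-(\operatorname{tr}f)^2\ge\kappa,\qquad 0<\eta\le1,\qquad \lambda(z)\ge\kappa . \tag{3}
$$
*Let $\log(n/\eta)\le\ell\le n^{c_0}$. If $d=1$, assume also $\ell\ge\eta^{-1/2}$.*

*(a) For all $r,s$,*
$$
|\mathbb E\operatorname{tr}G_{rs}-M_{rs}|\le\ell^Cn^{-2}.
$$
*For each $r,s$, with probability at least $1-e^{-\ell^2/2}$,*
$$
|\operatorname{tr}G_{rs}-M_{rs}|\le\ell^Cn^{-1},\qquad \|G_{rs}\|\le\ell^C .
$$

*(b) For each real function $\varphi$ supported in $|r|\le e^\ell$, with probability at least $1-e^{-\ell^2/2}$,*
$$
\sum_{r,s}N_{rs}(\varphi_r-\varphi_s)^2=\big(1+O(\ell^Cn^{-1/2})\big)\sum_{r,s}\Theta_{r-s}(\varphi_r-\varphi_s)^2 .
$$

*(c) The averaged two-particle function and the conductivity satisfy*
$$
\sup_q\,\eta\,|\hat N(q)-\hat\Theta(q)|\le\ell^Cn^{-1/2},\qquad
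|\sigma_n(z)-\sigma_{\rm CPA}(z)|\le\ell^Cn^{-1/2}.
$$

Call $E$ a *bulk energy* if $\limsup_{\eta\downarrow0}\lambda(E+i\eta)\ge2\kappa$, that is, if the CPA density of states at $E$ is at least $2\kappa/\pi$. From now on $c,C$ denote positive constants depending only on $d,v,\kappa$.

**Corollary.** *Let $d\ge2$ and $n\ge C$, and let $f$ satisfy (3).*

*(i) For a bulk energy $E$ and $n\exp(-n^{c_0})\le\eta\le c$,*
$$
\sigma_n(E+i\eta)=\sigma_{\rm CPA}(E+i0)+O\big(\eta+n^{-1/2}\log^C(n/\eta)\big),
$$
*and $\sigma_{\rm CPA}(E+i0)\ge c$.*

*(ii) With probability at least $1-\exp(-n^{2c_0}/3)$, every normalized eigenfunction $\psi$ of $H$ whose eigenvalue is a bulk energy satisfies $\|\psi_r\|^2\le\exp(-n^{c_0}/2)$ for all $|r|\le\exp(n^{c_0})$.*

In the proofs $c_0$ is chosen last, so that every power $\ell^C$ that occurs is at most $n^{1/100}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{C\ell-\ell^2}$. We may intersect $e^{C\ell}$ such events. Note that $n\le e^\ell$ and $\eta^{-1}\le e^\ell$.

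***Stability of the CPA equation.*** Put
$$
a_r=g^{-1}M_{r0}-\delta_{r0},\qquad b=g^{-1}(\omega-f)^{-1}-1,\qquad k_r=(\operatorname{tr}b^2)\,a_r^2 .
$$
By (1), $a_0=0$ and $\operatorname{tr}b=0$.

**Lemma 1.** *Under (3), for $q\in[-\pi,\pi]^d$,*
$$
|\zeta|,|\omega|,|g|\le C,\qquad \Gamma,\beta\ge c,\qquad |M_{r0}|\le Ce^{-c|r|},
$$
$$
\hat P(0)-\hat P(q)\ge c|q|^2,\qquad \operatorname{Re}\hat k(q)\le1-c,\qquad |d\zeta/dz|\le C .
$$

*Proof.* Since $|g|\ge\kappa$, both $\zeta$ and $\omega$ are bounded. The Nevanlinna representation of $1/g_1$ gives
$$
\zeta-z=\frac1{g_1(\omega)}-\omega=-\operatorname{tr}f+\int\frac{\rho(dx)}{x-\omega},
$$
where $\rho\ge0$ is carried by $[-\|f\|,\|f\|]$ and its mass is the variance of $f$. Taking imaginary parts gives $\Gamma\ge c\beta$. The same argument for $g_0$ gives $\beta-\eta\ge c(\Gamma+\eta)$.

Using $\Gamma+\beta=\lambda/|g|^2$, we compute
$$
\|a\|^2:=\sum_r|a_r|^2=\frac{\beta-\eta}{\Gamma+\eta},\qquad
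\|b\|_2^2=\frac\Gamma\beta=\int\frac{\rho(dx)}{|x-\omega|^2},\qquad
\operatorname{tr}b^2=\int\frac{\rho(dx)}{(x-\omega)^2}. \tag{4}
$$
Hence $\int_q|\zeta-v|^{-2}=|g|^2(1+\|a\|^2)\le C|g|^2$. Let $\nu$ be the distribution of $v(q)$, which has no atoms. By Cauchy–Schwarz, for every $s>0$,
$$
|g|\le s^{-1}+C\sup_x\nu([x-s,x+s])^{1/2}\,|g| .
$$
A small fixed $s$ gives $|g|\le C$. Then $\Gamma+\beta\ge c$, and so $\Gamma,\beta\ge c$. Thus $\zeta$ lies in a fixed compact subset of the upper half-plane, and $M$ decays exponentially.

The support of $P$ generates $\mathbb Z^d$. Otherwise $(\zeta-v(\cdot))^{-1}$, and hence $v(\cdot)$, would have a period outside $2\pi\mathbb Z^d$. On a finite generating subset, $P$ is bounded below locally uniformly in $\zeta$. Compactness gives the bound on $\hat P$.

Next write
$$
\hat k(q)=\big(\|a\|^2\|b\|_2^2\big)\cdot\frac{\operatorname{tr}b^2}{\|b\|_2^2}\cdot\frac{\int_{q'}\hat a(q')\hat a(q'-q)}{\|a\|^2}.
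$$
All three factors have modulus at most one. Suppose $\operatorname{Re}\hat k(q)\to1$ along a sequence of admissible data, and pass to limits of $\zeta$ and $q$. The third factor then tends to a phase $e^{i\theta}$, and equality in Cauchy–Schwarz gives $\hat a(\cdot-q)=e^{i\theta}\,\overline{\hat a}$.

Since $\hat a=(v-\zeta+1/g)/(\zeta-v)$, clearing denominators shows that $(e^{i\theta}-1)\,v\,v(\cdot-q)$ is a linear combination of $1$, $v$ and $v(\cdot-q)$. Let $r_*$ be a longest vector in the support of $v$. The product contains the frequency $2r_*$, and these three functions do not. Hence $e^{i\theta}=1$.

The second factor must then tend to $1$. But (4), with $\beta\ge c$ and $|x-\omega|\le C$, gives $\operatorname{Re}\operatorname{tr}b^2\le(1-c)\|b\|_2^2$, a contradiction.

Finally, differentiating (1) gives $(1-\hat k(0))\zeta'=1+\operatorname{tr}b^2$. ∎

***Tools for Haar measure.*** We use two published estimates. First [18], if $F$ is $K$-Lipschitz on $U(n)$ for the unnormalized Hilbert–Schmidt norm, then
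$$
\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cnt^2/K^2}. \tag{5}
$$
Second [7, Theorem 1.1], let $\mathcal P$ be a fixed self-adjoint polynomial in a Haar unitary, its adjoint, and deterministic matrices of bounded norm. Then
$$
|\mathbb E\operatorname{tr}h(\mathcal P)-\operatorname{tr}_{\rm free}h(\mathcal P)|\le Cn^{-2}(\log n)^2\,\|h\|_{C^6}. \tag{6}
$$
In the *free model* on the left, the unitary is replaced by a Haar unitary that is free from $M_n(\mathbb C)$.

We also integrate by parts, as in [19], and take high moments, as in the recursive moment estimates used for free addition [20]. Fix a site $r$. For skew-Hermitian $Z$, let $\partial^Z$ be the derivative along $u_r\mapsto e^{tZ}u_r$, and extend it complex-linearly in $Z$. Thus $\partial^Zf_r=[Z,f_r]$.

For a matrix-valued function $\Phi$, put $\operatorname{div}\Phi=n^{-2}\sum_{i,j}\partial^{E_{ij}}\Phi_{ij}$, where the $E_{ij}$ are the matrix units. A term $YZY'$ in $\partial^Z\Phi$ contributes $\operatorname{tr}Y\operatorname{tr}Y'$ to $\operatorname{div}\Phi$. Invariance of Haar measure gives, for scalar $F$,
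$$
\mathbb E[F\operatorname{div}\Phi]=-n^{-2}\,\mathbb E\big[\partial^ZF\big|_{Z=\Phi}\big]. \tag{7}
$$

**Lemma 2.** *Let $\Phi$ be smooth, $D=\operatorname{div}\Phi$, and let $\chi$ be Lipschitz with values in $[0,1]$. Suppose that almost everywhere on $\{\chi>0\}$,*
$$
\|\Phi\|\le J,\qquad |D|\le K,\qquad |\partial^ZD|+|\partial^Z\chi|\le K\|Z\|\quad\text{for all }Z,
$$
*where $K\ge1$. Then $|\chi D|\le CK\ell\sqrt J/n$ w.o.p.*

*Proof.* Put $U=\chi D$ and apply (7) with $F=\chi U^{p-1}\bar U^p$. This gives
$$
\mathbb E|U|^{2p}\le4pK^2Jn^{-2}\,\mathbb E|U|^{2p-2}.
$$
Hence $(\mathbb E|U|^{2p})^{1/2p}\le2K\sqrt{pJ}/n$. Take $p=\lceil\ell^2\rceil$ and use Markov's inequality. ∎

***Open and closed sites.*** Until the final step we work on the torus $\mathbb T$ of side $L=\lceil e^{5\ell}\rceil$, keeping the numbers $g,\Sigma$ of the infinite lattice. Periodization changes $M$ and $P$ by $O(e^{-cL})$. We call errors of size $O(\exp(-e^\ell))$ *negligible*, and omit them where a larger error is present.

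A *configuration* is a set $X\subset\mathbb T$. Its sites are *closed* and carry $f_r$. The other sites are *open* and carry $\Sigma$. Let $F_r=f_r-\Sigma$, and put
$$
F=\bigoplus_{r\in X}F_r,\qquad G=G^X=(\zeta-H_0-F)^{-1},\qquad T=FG,\qquad m(X)=\max_{r,s}|\operatorname{tr}T_{rs}| .
$$
Then $G^\varnothing=M$, and $G^{\mathbb T}$ is the resolvent of $H$ on the torus. From $G=M+MT$ we get
$$
|\operatorname{tr}G_{rs}-M_{rs}|\le Cm(X). \tag{8}
$$

The *channels* of $X$ are the open sites, with weight $\alpha_x=\Gamma$, and the points of a second copy $\mathbb T'$ of the torus, with weight $\alpha_x=\eta$. For channels $x,y$, let $G_{xy}$ be the block between the underlying sites, and set
$$
S_{xy}=\delta_{xy}-2i\sqrt{\alpha_x\alpha_y}\,G_{xy},\qquad p_{xy}=\|S_{xy}\|_2^2 .
$$
The identity $G^*-G=2iG^*(\eta+\Gamma\mathbf 1_{X^c})G$ shows that $S$ is unitary. Hence $p$ is doubly stochastic, and $\|G_{xy}\|\le1/\Gamma$ for open $x,y$.

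From every open site, $p$ reaches $\mathbb T'$ in one step with positive probability. So the restriction of $1-p$ to the open sites has an inverse $W$, the Green's function of the Markov chain killed on $\mathbb T'$. It satisfies
$$
0\le W_{xy}\le W_{yy},\qquad 1-p_{yy}\ge1/W_{yy}. \tag{9}
$$

For $X=\varnothing$ we have, up to negligible errors,
$$
(1-p)_{xy}=4\alpha_x\lambda\,\delta_{xy}-4\alpha_x\alpha_y|M_{xy}|^2 . \tag{10}
$$
On the open sites this has the symbol $4\Gamma(\lambda-\Gamma\hat P(q))$, which is at least $c(\eta+|q|^2)$ by Lemma 1. Thus $W_{yy}\le C\log(2/\eta)$ for $d\ge2$, and $W_{yy}\le C\eta^{-1/2}$ for $d=1$. This is the only place where the cases $d=1$ and $d\ge2$ differ.

Fix $C_1$ such that $W_{yy}\le C_1\ell/2$ for $X=\varnothing$. Call $X$ *regular* if
$$
m(X)\le n^{-2/3}\qquad\text{and}\qquad W_{yy}\le C_1\ell\ \text{ for all open }y .
$$
Regularity depends only on $(u_s)_{s\in X}$.

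***Closing one site.*** Let $r$ be open and $B=G_{rr}$. Primes on $G,S,p$ and related objects refer to $X\cup\{r\}$. The resolvent identity gives
$$
G'=G+G_{\cdot r}\,\tau\,G_{r\cdot},\qquad
S'=S+\frac i{2\Gamma}S_{\cdot r}\,\tau\,S_{r\cdot},\qquad
\tau=F_r(1-BF_r)^{-1}. \tag{11}
$$
The second formula holds on the remaining channels. Conversely,
$$
G=G'-G'_{\cdot r}\,(F_r-F_rBF_r)\,G'_{r\cdot}. \tag{12}
$$

**Lemma 3.** *Fix $(u_s)_{s\in X}$ so that $X$ is regular, and fix matrices $Y,Y_1,Y_2$. With $\varepsilon=\ell^Cn^{-1/2}$, the following hold w.o.p. over $u_r$:*
$$
\|\tau\|\le\ell^C,\qquad |\operatorname{tr}\tau Y|\le\varepsilon\|Y\|_1 . \tag{13}
$$
*If $\{i,j\}=\{1,2\}$ and $\operatorname{tr}Y_i=0$, then also*
$$
|\operatorname{tr}\tau Y_1\tau^*Y_2|\le\|Y_i\|_2\,\min\big\{\varepsilon\|Y_j\|_2,\ \varepsilon^{1/2}\|Y_j\|_1\big\}. \tag{14}
$$

*Proof.* Let $A=B/g-1$, $A^\circ=A-\operatorname{tr}A$, and let $b$ now be formed with $f_r$. Both $A$ and $b$ are bounded, and $|\operatorname{tr}A|\le n^{-1/2}$ by (8). Since $F_r=g^{-1}b(1+b)^{-1}$,
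$$
\tau=g^{-1}b\,\mathsf x^{-1},\qquad \mathsf x=1-Ab .
$$
This is the factorization in Haagerup's treatment of the $R$-transform [21].

We have $1-p_{rr}=-4\Gamma\operatorname{Im}\operatorname{tr}B-4\Gamma^2\|B\|_2^2$. Put $\varrho=\|A^\circ\|_2\|b\|_2$. By (4) and (9),
$$
1-\varrho^2=\frac{1-p_{rr}}{4\Gamma\beta|g|^2}+O(n^{-1/2})\ge\frac c\ell . \tag{15}
$$

*The norm of $\tau$.* In the free model, $A^\circ$ and $b$ are free and centred. We use the standard Haagerup-type estimate for such elements (cf. [22]), whose proof is short. On the free product Hilbert space, a centred element $y$ is the sum of a creation operator and an annihilation operator, each of norm at most $\|y\|_2$, and an operator of norm at most $\|y\|$ that changes the first letter.

In an alternating product of $2j$ centred elements, a nonzero term has the creations on the left, the annihilations on the right, and at most one operator of the third kind between them. There are $4j+1$ such terms. Therefore
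$$
\|(A^\circ b)^j\|\le Cj\varrho^{\,j-1}.
$$
By (15), $\|(1-A^\circ b)^{-1}\|\le C\ell^2$. So in the free model the singular values of $\mathsf x$ are at least $s=c\ell^{-2}$.

Apply (6) to $\mathcal P=\mathsf x^*\mathsf x$, with a cutoff $h\ge0$ equal to $1$ on $[0,s^2/2]$ and to $0$ on $[s^2,\infty)$. The expected number of eigenvalues of $\mathcal P$ in $[0,s^2/2]$ is at most $\ell^C/n<1/2$. The least singular value of $\mathsf x$ is $C$-Lipschitz in $u_r$, so by (5) it is at least $s/2$ w.o.p. Thus $\|\tau\|\le\ell^C$.

*Two traces.* We claim that w.o.p.
$$
|\operatorname{tr}\tau|+|\operatorname{tr}\tau B|\le\ell^Cn^{-1/2}. \tag{16}
$$
This holds in the free model. Indeed, replacing $A$ by $A^\circ$ and $B$ by $g(1+A^\circ)$ costs $\ell^Cn^{-1/2}$. The Neumann series then consists of alternating centred words, whose traces vanish.

To pass to matrices, choose $h$ with $\|h\|_{C^6}\le\ell^C$ and $h'(y)=1/y$ on $[s^2/4,C]$. For $Y\in\{1,B\}$, the quantity $g\operatorname{tr}\tau Y$ equals $\operatorname{tr}h'(\mathcal P)\mathsf x^*Yb$, both w.o.p. and in the free model. Let $Q$ be the real or imaginary part of $\mathsf x^*Yb$. In both models,
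$$
\operatorname{tr}h'(\mathcal P)Q=n\,[\operatorname{tr}h(\mathcal P+Q/n)-\operatorname{tr}h(\mathcal P)]+O(\ell^C/n).
$$
Apply (6) to both terms, treating $n^{-1}\mathbf 1$ as one more deterministic matrix. The expectation of $\operatorname{tr}h'(\mathcal P)Q$ is then within $\ell^C/n$ of its free value. This trace is $\ell^C$-Lipschitz in $u_r$, so (5) proves (16).

*Linear terms.* From $\tau^{-1}=F_r^{-1}-B$ we get
$$
\partial^Z\tau=(1+\tau B)Z\tau-\tau Z(1+B\tau),\qquad
\partial^Z\tau^*=(1+B\tau)^*Z\tau^*-\tau^*Z(1+\tau B)^* .
$$
Hence
$$
\operatorname{div}(\tau Y)=(1+\operatorname{tr}\tau B)\operatorname{tr}\tau Y-\operatorname{tr}\tau\,\operatorname{tr}(1+B\tau)Y .
$$
Normalize $\|Y\|_1=1$, so that $\|Y\|\le n$. Use Lemma 2 with a cutoff $\chi$ in $\|\tau\|/\ell^C$, and with $K=\ell^C$, $J=n\ell^C$. The divergence is at most $\ell^Cn^{-1/2}$ w.o.p. Together with (16), this proves (13).

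*Quadratic terms.* Similarly,
$$
\begin{aligned}
\operatorname{div}(\tau Y_1\tau^*Y_2)={}&(1+\operatorname{tr}\tau B)\operatorname{tr}\tau Y_1\tau^*Y_2-\operatorname{tr}\tau\,\operatorname{tr}(1+B\tau)Y_1\tau^*Y_2\\
&+\operatorname{tr}\tau Y_1(1+B\tau)^*\,\operatorname{tr}\tau^*Y_2-\operatorname{tr}\tau Y_1\tau^*\,\operatorname{tr}(1+\tau B)^*Y_2 .
\end{aligned}
$$
Normalize $\|Y_1\|_p\|Y_2\|_{p'}=1$, with $p,p'$ conjugate exponents. By Hölder's inequality, Lemma 2 applies with the same $K$ and $J$. If $\operatorname{tr}Y_2=0$, the last three terms are at most $\ell^Cn^{-1/2}$ by (13). If $\operatorname{tr}Y_1=0$, use $\operatorname{div}(\tau^*Y_2\tau Y_1)$ instead. In either case, w.o.p.,
$$
|\operatorname{tr}\tau Y_1\tau^*Y_2|\le\ell^Cn^{-1/2}\|Y_1\|_p\|Y_2\|_{p'} . \tag{17}
$$
The choice $p=2$ gives the first bound in (14).

For the second bound, note that (13) with $Y$ of rank one gives $|\langle y,\tau x\rangle|\le\ell^Cn^{-1/2}$ for fixed unit vectors $x,y$. Using singular value decompositions, we obtain for any two fixed matrices, w.o.p.,
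$$
|\operatorname{tr}\tau Y_1\tau^*Y_2|\le\ell^C\|Y_1\|_1\|Y_2\|_1 . \tag{18}
$$
Split $Y_i$ at the singular value $n^{1/4}\|Y_i\|_2$, and subtract from each part its trace. This gives $Y_i=Y'+Y''$ with both parts traceless and
$$
\|Y'\|_1\le2n^{-1/4}\|Y_i\|_2,\qquad \|Y''\|\le2n^{1/4}\|Y_i\|_2 .
$$
Apply (18) to $Y'$, and (17) with exponents $\infty$ and $1$ to $Y''$. ∎

***The one-particle Green's function of a configuration.*** The next lemma prevents the one-particle errors from accumulating as sites are closed.

**Lemma 4.** *Fix $X$ and a constant $C_2$. There is $C=C(C_2)$ such that w.o.p. the following implication holds. If $\max_{r,s}\|G_{rs}\|\le\ell^{C_2}$ and $m(X)\le n^{-1/4}$, then $m(X)\le\ell^C/n$.*

*Proof.* Write $m=m(X)$. For $r\in X$ put $\gamma_r=\operatorname{tr}G_{rr}=g+\delta_r$ and $t_r=\operatorname{tr}T_{rr}$. Taking divergences at $r$, we find for $|w-\omega|\le\beta/2$
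$$
D_{rs}:=\operatorname{div}G_{rs}=\gamma_r\operatorname{tr}T_{rs}-t_r\operatorname{tr}G_{rs},
$$
$$
D_r(w):=\operatorname{div}\frac1{w-f_r}G_{rr}
=\big[1+t_r-(w-\Sigma)\gamma_r\big]\operatorname{tr}\frac1{w-f_r}G_{rr}+\gamma_r\big(\gamma_r-g_1(w)\big).
$$
Apply Lemma 2 with a cutoff in $\max\|G_{rs}\|/\ell^{C_2}$, and with $w$ in a net of mesh $1/n$. W.o.p., the norm hypothesis implies that all $D_{rs}$ and $D_r(w)$ are at most $\epsilon_1=\ell^C/n$.

By (8), the first identity gives
$$
g\operatorname{tr}T_{rs}=t_rM_{rs}+D_{rs}+O(m^2). \tag{19}
$$
In the second, choose $w=w_r:=\Sigma+(1+t_r)/\gamma_r$, which makes the square bracket vanish. We have $w_r-\omega=(gt_r-\delta_r)/g^2+O(m^2)$ and $g_1'(\omega)=-g^2(1+\operatorname{tr}b^2)$. Cauchy's estimate gives $D_r(w_r)=D_r(\omega)+O(m\epsilon_1)$. Hence
$$
\delta_r+(1+\operatorname{tr}b^2)(gt_r-\delta_r)=g^{-1}D_r(\omega)+O(m^2+m\epsilon_1). \tag{20}
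$$

Also $\delta_r=\sum_{s\in X}M_{rs}\operatorname{tr}T_{sr}$. Inserting (19) here, and the result into (20), gives
$$
t_r-\sum_{s\in X}k_{r-s}t_s=\frac{D_r(\omega)}{g^2}+\frac{\operatorname{tr}b^2}{g^2}\sum_{s\in X}M_{rs}D_{sr}+O(m^2+m\epsilon_1). \tag{21}
$$

The operator on the left is the compression of $1-k$ to $\ell^2(X)$. By Lemma 1 its Hermitian part is at least $c$. This remains true, with $c/2$, after conjugation by $e^{c'\operatorname{dist}(\cdot,y)}$ for small $c'$, because $k$ decays exponentially. So its inverse has exponentially decaying entries and is bounded on $\ell^\infty(X)$, uniformly in $X$.

Thus $\max|t_r|\le C(\epsilon_1+m^2)$. By (19), $m\le C(\epsilon_1+m^2)$, and $m\le n^{-1/4}$ gives $m\le2C\epsilon_1$. ∎

***The energy of the network.*** For real functions on the channels, put $\mathcal B(\psi,\varphi)=\langle\psi,(1-p)\varphi\rangle$. Since $p$ is doubly stochastic, $\mathcal B$ is unchanged when a constant is added to either argument, and
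$$
\mathcal B(\varphi,\varphi)=\tfrac12\sum_{x,y}p_{xy}(\varphi_x-\varphi_y)^2 .
$$

A *boundary problem* is a set of channels $\mathcal K\supset\mathbb T'$ with real data on $\mathcal K$. Let $\varphi$ and $\psi$ be the extensions of these data with $p\varphi=\varphi$ and $p^{\mathsf T}\psi=\psi$ off $\mathcal K$. Both $\mathcal B(\cdot,\varphi)$ and $\mathcal B(\psi,\cdot)$ depend only on values on $\mathcal K$. So we can define the *energy*
$$
\mathcal E=\mathcal B(\varphi,\varphi)=\mathcal B(\psi,\varphi)=\mathcal B(\psi,\psi).
$$
The *local energy* at $r$ is
$$
e_r=\sum_yp_{ry}(\varphi_y-\varphi_r)^2+\sum_xp_{xr}(\psi_x-\psi_r)^2,\qquad \sum_re_r\le4\mathcal E . \tag{22}
$$

We need two kinds of boundary problem. For $\mathcal K=\mathbb T'\cup\{y\}$ with data $\delta_y$, the extension is $W_{\cdot y}/W_{yy}$, so $\mathcal E=1/W_{yy}$. For $\mathcal K=\mathbb T'$ with data $\varphi$, the energies of the two extreme configurations are
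$$
\mathcal E^{\mathbb T}=2\eta^2\sum_{r,s}N_{rs}(\varphi_r-\varphi_s)^2,\qquad
\mathcal E^\varnothing=2\eta^2\sum_{r,s}\Theta_{r-s}(\varphi_r-\varphi_s)^2 . \tag{23}
$$
Here $\Theta$ is periodized, and the second identity holds up to a negligible multiple of $\|\varphi\|^2$. To check it, eliminate the open sites from (10). The resulting symbol on $\mathbb T'$ is
$$
4\eta\lambda-4\eta^2\hat P-\frac{4\eta^2\Gamma\hat P^2}{\lambda-\Gamma\hat P}=4\eta^2\big(\hat\Theta(0)-\hat\Theta\big).
$$

**Lemma 5.** *Fix $(u_s)_{s\in X}$ so that $X$ is regular. Fix a boundary problem and an open site $r\notin\mathcal K$. Then w.o.p. over $u_r$,*
$$
|\mathcal E'-\mathcal E|\le\ell^Cn^{-1/2}e_r .
$$

*Proof.* Let $\chi,\chi'$ be real functions on the channels. Write $\tilde\chi=\chi-\chi_r$ and $\tilde\chi'=\chi'-\chi'_r$, regarded as multiplication operators, and put $\mathsf t=i\tau/2\Gamma$. Expanding $\|S'_{xy}\|_2^2$ by (11) gives the exact identity
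$$
(\mathcal B-\mathcal B')(\chi,\chi')
=2\operatorname{Re}\operatorname{tr}\mathsf t\,(S\tilde\chi'S^*\tilde\chi S)_{rr}
+\operatorname{tr}\mathsf t\,(S\tilde\chi'S^*)_{rr}\,\mathsf t^*\,(S^*\tilde\chi S)_{rr}. \tag{24}
$$

Suppose $(p\chi')_r=\chi'_r$. Then $(S\tilde\chi'S^*)_{rr}$ is traceless. Moreover, by unitarity,
$$
\sum_x\|(S\tilde\chi'S^*)_{rx}\|_2^2=\operatorname{tr}(S\tilde\chi'^{\,2}S^*)_{rr}=\sum_yp_{ry}\tilde\chi_y'^{\,2}. \tag{25}
$$
Take $\chi=\delta_x$ with $x\ne r$. By Lemma 3, the right side of (24) is at most
$$
C\varepsilon\,\|(S\tilde\chi'S^*)_{rx}\|_2\,p_{xr}^{1/2}+C\varepsilon^{1/2}\|(S\tilde\chi'S^*)_{rr}\|_2\,p_{xr}.
$$
Sum over $x$, using (25) and $\sum_xp_{xr}=1$. For each fixed such $\chi'$ we obtain, w.o.p.,
$$
\sum_{x\ne r}\big|((1-p')\chi')_x-((1-p)\chi')_x\big|\le C\varepsilon^{1/2}\Big(\sum_yp_{ry}\tilde\chi_y'^{\,2}\Big)^{1/2}. \tag{26}
$$
The same argument gives the transposed estimate when $(p^{\mathsf T}\chi)_r=\chi_r$.

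Let $I$ be the set of open sites outside $\mathcal K$, and $I'=I\setminus\{r\}$. Let $V$ be the inverse of $1-p$ on $I$, and $V'$ the inverse of $1-p'$ on $I'$. The Neumann series gives $0\le V\le W\le C_1\ell$ entrywise.

Apply (26) to the columns $V_{\cdot y}$, $y\in I'$, extended by zero. On $I'$ this gives $(1-p')V=1+\Xi$, with
$$
\|\Xi\|_{\ell^1\to\ell^1}\le C\varepsilon^{1/2}\ell\le\tfrac12 .
$$
Therefore $V'=V(1+\Xi)^{-1}$ has entries at most $2C_1\ell$.

Let $\xi$ and $\xi^*$ be the restrictions to $I'$ of $(1-p')\varphi$ and $(1-p')^{\mathsf T}\psi$. By (26) and its transpose, their $\ell^1$ norms are at most $C(\varepsilon e_r)^{1/2}$. The new harmonic extension is $\varphi-V'\xi$, so
$$
\mathcal E'=\mathcal B'(\psi,\varphi)-\langle\xi^*,V'\xi\rangle .
$$
The last term is at most $C\ell\varepsilon e_r$.

Finally use (24) with $\chi=\psi$ and $\chi'=\varphi$. By Cauchy–Schwarz and unitarity, $\|(S\tilde\varphi S^*\tilde\psi S)_{rr}\|_1\le e_r$. By (25) and its transpose, the two matrices in the quadratic term have $\|\cdot\|_2$ norm at most $e_r^{1/2}$. Lemma 3 gives $|\mathcal B'(\psi,\varphi)-\mathcal E|\le C\varepsilon e_r$. ∎

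***Closing all sites.***

**Proposition.** *Fix a real function $\varphi$ on $\mathbb T'$. W.o.p., the configuration $X=\mathbb T$ satisfies*
$$
\max_{r,s}\|G_{rs}\|\le\ell^C,\qquad m(\mathbb T)\le\ell^C/n,\qquad
\mathcal E^{\mathbb T}=\big(1+O(\ell^Cn^{-1/2})\big)\mathcal E^\varnothing .
$$

*Proof.* Enumerate the sites as $r_1,\dots,r_{L^d}$ in uniformly random order, independently of the unitaries. Put
$$
X_j=\{r_1,\dots,r_j\},\qquad \mathcal F_j=\{X_j\setminus I:\ I\subset\mathbb T,\ |I|\le2\}.
$$
We use the boundary problems $(\mathbb T',\varphi)$ and $(\mathbb T'\cup\{y\},\delta_y)$ for open $y$. The following three statements hold simultaneously w.o.p., since they involve only $e^{C\ell}$ events.

1. For each regular $X\in\bigcup_j\mathcal F_j$ and each open $r$, the conclusion of Lemma 5 holds for all these boundary problems with $r\notin\mathcal K$. Also, (13) holds for all $Y=G_{ry}$ and $Y=G_{ry}T_{xr}$.

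2. The implication in Lemma 4 holds for each $X\in\bigcup_j\mathcal F_j$, with the constant $C_2$ found below.

3. For each $I$ and each boundary problem, $\sum_j\theta_j\le\ell^2$. Here $\theta_j=e_{r_j}/\mathcal E$, computed in $X_{j-1}\setminus I$. We put $\theta_j=0$ if $r_j\in I\cup\mathcal K$, if $\mathcal E=0$, or if the marked site $y$ is already closed.

For the first two statements, condition on the order and apply the lemmas. For the third, condition on the unitaries. By (22), $0\le\theta_j\le4$, and the mean of $\theta_j$ given $r_1,\dots,r_{j-1}$ is at most $4/(L^d-j+1)$. Hence
$$
\mathbb E\exp\sum_j\theta_j\le\prod_{i=1}^{L^d}(1+e^4/i)\le e^{C\ell},
$$
and Markov's inequality applies.

On the intersection of these events, we prove by induction that every member of $\mathcal F_j$ is regular. This is true for $\mathcal F_0=\{\varnothing\}$. Suppose it is true for all indices below $j$.

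*Block norms.* Take two sites $x,y$. In $X_{j-1}\setminus\{x,y\}$ both are open, so the blocks between them have norm at most $1/\Gamma$. At most two closings, each from a regular configuration, lead to $X_{j-1}$. By (11) and (13), all blocks of $G^{X_{j-1}}$ have norm at most $\ell^C$.

By (12), the same holds throughout $\mathcal F_{j-1}$, with a larger $C$. Every member of $\mathcal F_j$ either lies in $\mathcal F_{j-1}$ or arises from a member of it by closing $r_j$. So all blocks in $\mathcal F_j$ have norm at most $\ell^{C_2}$. The exponent $C_2$ depends only on Lemma 3, and not on $j$.

*One-particle error.* When $r$ is closed, (11) gives $T'_{ry}=\tau G_{ry}$, and $T'_{xy}=T_{xy}+T_{xr}\tau G_{ry}$ for $x\neq r$. By (13), every new member $X$ of $\mathcal F_j$ has
$$
m(X)\le n^{-2/3}+\ell^Cn^{-1/2}\le n^{-1/4}.
$$
Lemma 4 improves this to $m(X)\le\ell^C/n\le n^{-2/3}$.

*Energies.* Let $y$ be open in $X_j\setminus I$. It is then open in every $X_i\setminus I$ with $i<j$, and these configurations are regular. By Lemma 5, step $i$ multiplies the energy by $1+O(\ell^Cn^{-1/2}\theta_i)$. By statement 3, the product of these factors is $1+O(\ell^{C+2}n^{-1/2})$.

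Applied to $\mathcal E=1/W_{yy}$, this shows that $W_{yy}$ is at most twice its initial value. Hence $W_{yy}\le C_1\ell$, and the induction is complete.

The same product estimate for $(\mathbb T',\varphi)$, with $I=\varnothing$, compares $\mathcal E^{\mathbb T}$ with $\mathcal E^\varnothing$. The other two assertions were obtained in the last step of the induction. ∎

***Proof of the Theorem.*** The Combes–Thomas bound [23] gives $\|G_{rs}\|\le C\eta^{-1}e^{-c\eta|r-s|}$ on both $\mathbb Z^d$ and $\mathbb T$. The geometric series for (2) gives the same bound for $\Theta_{r-s}$.

Use the same unitaries on a fundamental box centred at the origin. Since $\eta L\ge e^{4\ell}$, the resolvent identity shows that the two resolvents differ negligibly for $|r|,|s|\le L/4$. Contributions from distances larger than $\sqrt L$ are also negligible. It therefore suffices to work on the torus.

(a) By translation invariance take $s=0$. The bounds in probability follow from the Proposition and (8).

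For the mean, take $X=\mathbb T$ in (19) and (21). W.o.p. their remainders are $O(\ell^Cn^{-2})$. Otherwise all terms are $O(\eta^{-C})$, which contributes less than $n^{-2}$ to the expectation. By (7), $\mathbb ED_{rs}=\mathbb ED_r(\omega)=0$. So (21) gives $(1-\hat k(0))\,\mathbb Et_0=O(\ell^Cn^{-2})$, and (19) gives $\mathbb E\operatorname{tr}T_{rs}=O(\ell^Cn^{-2})$. Now use $G=M+MT$.

(b) This follows from the Proposition and (23). The negligible errors can be absorbed into the relative error. Indeed, $\Theta\ge P$, Lemma 1 and the Poincaré inequality give
$$
\sum_{r,s}\Theta_{r-s}(\varphi_r-\varphi_s)^2\ge c\|\nabla\varphi\|^2\ge ce^{-2\ell}\|\varphi\|^2 .
$$

(c) Let $q\in(2\pi/L)\mathbb Z^d\cap[-\pi,\pi]^d$ be nonzero. Apply the Proposition to $\cos(q\cdot r)$ and $\sin(q\cdot r)$, add the two energies, and take expectations.

The sum of the initial energies is at least $c\eta^2|q|^2L^d$. The sum of the final energies is always at most $C\eta^{-2}|q|^2L^d$, because $\|[G,e^{iq\cdot x}]\|\le C|q|\eta^{-2}$. So the exceptional event contributes a relative error at most $C\eta^{-4}e^{-\ell^2/2}$. By inversion symmetry $\hat N$ is real, and we obtain
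$$
\hat N(0)-\hat N(q)=\big(1+O(\ell^Cn^{-1/2})\big)\big(\hat\Theta(0)-\hat\Theta(q)\big). \tag{27}
$$

By Ward's identity and (a), $\eta\hat N(0)=-\operatorname{Im}\mathbb E\operatorname{tr}G_{00}=\lambda+O(\ell^Cn^{-2})$. Also $|\eta\hat\Theta|\le\lambda$. This proves the first bound for these $q$. It extends to all $q$, since $\eta\hat N$ and $\eta\hat\Theta$ are $C\eta^{-2}$-Lipschitz and $L\ge(n/\eta)^5$.

For the conductivity, take $q$ of length $2\pi/L$ along each axis in turn. For $|r|\le\sqrt L$ we have $1-\cos(q\cdot r)=\frac12(q\cdot r)^2(1+O(1/L))$. So (27) gives $\sigma_n=(1+O(\ell^Cn^{-1/2}))\,\sigma_{\rm CPA}$, and $\sigma_{\rm CPA}\le C$ by Lemma 1. ∎

***Proof of the Corollary.*** By Lemma 1, $|\zeta'|$ and $|g'|$ are bounded wherever $\lambda\ge\kappa$ and $\eta\le1$. At a bulk energy it follows that $\lambda(E+i\eta)\ge\kappa$ for all $\eta\le c$, and that $\zeta(E+i\eta)=\zeta(E+i0)+O(\eta)$. Since $\operatorname{Im}\zeta\ge c$, part (i) follows from (2) and part (c) of the Theorem.

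For (ii), take $\ell=n^{c_0}$ and $\eta=ne^{-\ell}$. If $\psi$ is a normalized eigenfunction with eigenvalue within $\eta$ of $E$, then $\psi_r\psi_r^*\le-2\eta\operatorname{Im}G_{rr}(E+i\eta)$. Apply part (a) to all $|r|\le e^\ell$ and to an $\eta$-net of the bounded set of bulk energies. This gives $\|\psi_r\|^2\le2\eta\ell^C\le e^{-\ell/2}$. ∎

***An example.*** Consider the binary alloy. Let the hopping be $1$ between nearest neighbours, let $n$ be even, and let $f$ have the eigenvalues $\pm\Delta$ with equal multiplicity. At $z=i\eta$, symmetry gives $\zeta=i\alpha$, and (1) becomes
$$
\Delta^2=(\alpha-\eta)\Big(\eta+\frac{h(\alpha)}\alpha\Big),\qquad
h(\alpha)=\Big(\int_q\frac1{\alpha^2+v(q)^2}\Big)^{-1}-\alpha^2 .
$$
The Nevanlinna representation of $1/g_0$ shows that $h$ increases strictly from $0$ to $2d$. If $0<\Delta^2<2d$, then as $\eta\downarrow0$ the solution $\alpha$ tends to the root $\alpha_0$ of $h(\alpha_0)=\Delta^2$. So $E=0$ is a bulk energy for small enough $\kappa$.

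For $d\ge2$, the conductivity at the band centre therefore converges to
$$
\alpha_0^2\int_q\frac{|\nabla v(q)|^2}{(\alpha_0^2+v(q)^2)^2}
$$
along every sequence $n\to\infty$, $\eta\to0$ with $\eta\ge n\exp(-n^{c_0})$. Here the disorder is comparable to the hopping and takes only two values.

We have not optimized $c_0$. The Theorem does not cover band edges or unbounded disorder such as that of the Lloyd model. In $d=1$ its range is shorter than the one known for Gaussian matrices [9]. It also does not reach $\eta=0$ at fixed $n$. In $d\le2$ one expects localization to prevent this. In $d\ge3$ it would require a treatment of the rare irregular regions, which we have excluded by a union bound.
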